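\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Gfin}{\hat G_{\mathrm{final}}}

\title{An Elementary Proof of the Risk Bound for Transfer Learning under Decision Rule Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Ning (2025) bound the excess risk of a transfer classifier that fits
Gaussian support vector machines, calibrates the source rule on target data, and
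selects among three candidates. We give a short, self-contained proof of their
bound. One oracle inequality, which follows from $e^z\le 1+z+z^2$ and Jensen's
inequality, handles all three stages. No concentration inequality, chaining,
peeling or earlier learning rate is used. The bound holds in expectation at every
sample size, and also with better exponents. We show by counterexamples that the
statement as printed needs two corrections, one to the tuning parameters and one
to the calibration step. The original proof already relies on both.
\end{abstract}

\section{Introduction}\label{sec:intro}

In transfer learning, a large sample from a source distribution $P$ is used to
improve prediction under a target distribution $Q$ for which data are scarce. We
study binary classification, with features in $\cX\subseteq\R^d$ and labels in
$\{-1,1\}$. A decision rule is a set $G\subseteq\cX$ on which the label $1$ is
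predicted, and its risk $R_Q(G)$ is its probability of error under $Q$. If
$\eta_Q(x)=Q(Y=1\mid X=x)$, the smallest risk $R_Q^*$ is attained by the Bayes rule
$G_Q^*=\{\eta_Q\ge1/2\}$.

\citet{wn} introduced the \emph{decision rule drift} model, in which $G_Q^*$ is
close to a transformation $h(G_P^*,\theta^*)$ of the source Bayes rule, with $h$
known and $\theta^*\in\R^p$ unknown. Their Theorem~1 bounds the excess risk of a
procedure that combines support vector machines (SVM) with empirical risk
minimization (ERM). That theorem is the subject of this paper.

\subsection{Related literature}

The only proof we know is that of \citet{wn}, which treats each stage by a
different method. The SVM stage rests on Theorem~2.8 of \citet{ss}, whose proof
uses local Rademacher averages, variance bounds for SVMs and interpolation of
function spaces. The ERM stage combines peeling with maximal and deviation
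inequalities of \citet{cck}. The selection stage is referred to \citet{rcs}.

Each stage also has a literature of its own. For Gaussian SVMs, \citet{sc} and
\citet{hs} obtain faster rates by clipping the fitted function to $[-1,1]$. Their
oracle inequalities depend on Talagrand's inequality, peeling and entropy numbers.
Clipping is combined with uniform covering numbers by \citet{xz}. Recently,
\citet{cf} analyzed a different transfer procedure, based on reweighted SVMs,
through localized empirical processes.

For ERM, the closest work uses the shifted and offset processes of
\citet{wegkamp}, \citet{lm} and \citet{lrs}. Our Lemma~\ref{lem:oracle} is a
variant of the shifted symmetrization and single-scale covering argument that
\citet[Lemmas~5 and~10]{zh} give for binary classes. \citet{zhiv} proves related
bounds for bracketed classes and for ERM over a net, using Bernstein's inequality
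and peeling.

The other devices are also borrowed. Inequality \eqref{eq:margin} below is the
usual first step in applying the margin condition \citep{tsy}, and using its free
parameter as an exponential rate is in the spirit of \citet{vanerven}.
Approximation by a smoothed Bayes rule is due to \citet{ss}, and counting Taylor
coefficients is due to \citet{kt}.

\subsection{Our contributions}

We reduce the whole theorem to one short lemma. For functions with values in
$[-1,1]$ the hinge loss is affine, and for decision rules it is twice the
misclassification loss. So the clipped SVM, the calibration and the selection all
nearly minimize the \emph{same} empirical risk, over three classes. Since the
theorem allows a factor $n^\varepsilon$ for the first class and a logarithm for the
second, a crude count of each class at one scale is enough. We keep the margin
condition in linear form until the last line of the lemma, which removes the need
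for localization. The only result we quote is the description of a reproducing
kernel Hilbert space (RKHS) by a feature map.

Read literally, Theorem~1 of \citet{wn} is false
(Proposition~\ref{prop:false}), and our statement differs from it in two places.
\begin{enumerate}[label=(\roman*)]
\item The printed tuning parameters have $\gamma'=\gamma/d$ where they should have
$\gamma$. We use the tuning of \citet{ss}, whose theorem the original proof invokes.
\item The original proof uses that the calibration class is of VC type, which does
not follow from the printed assumptions. We prove the bound for the unchanged ERM
step under this property. We also prove it with \emph{no} added condition on $h$
when $\theta$ is searched over a fine net.
\end{enumerate}
The rate is not weakened, and the $O_p$ statement is strengthened to a bound in
expectation.

Section~\ref{sec:method} recalls the procedure, Section~\ref{sec:theory} states
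the results, and Section~\ref{sec:disc} discusses their scope. The supplementary
Section~\ref{sec:proof} contains the entire proof of the theorem, and
Section~\ref{sec:aux} contains the counterexamples.

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm, $|A|$ for Lebesgue measure, $d_H$ for
Hausdorff distance and $a\wedge b=\min(a,b)$. Complements are taken in $\cX$. With
$\Omega\subseteq\cX$ the support of the features, put
$d_\Delta(G,G')=|(G\Delta G')\cap\Omega|$. The subscripts $P,Q$ are dropped in
statements that apply to both. Let $\tau(x)$ be the distance from $x$ to the
opposite Bayes class, that is, $\dist(x,(G^*)^C)$ for $x\in G^*$ and
$\dist(x,G^*)$ otherwise.

A \emph{score} is a function $g:\cX\to[-1,1]$. We identify a set $G$ with the
score equal to $1$ on $G$ and $-1$ elsewhere, and write $g^*$ for the score of
$G^*$. The empirical risk and the excess risk of a score are
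\[
R_n(g)=\frac1n\sum_{i=1}^n\frac{1-Y_ig(X_i)}2,\qquad
\cE(g)=\E\,\frac{Y(g^*(X)-g(X))}2=\int|2\eta-1|\,\frac{|g-g^*|}2\,dP_X .
\]
For a set these are the empirical error rate and $R(G)-R^*$. As usual, all sets,
estimators and suprema are taken to be measurable.

The notation $a\lesssim b$ means $a\le Cb$. The constant $C$ may depend on $d$,
the diameter of $\Omega$, the exponents and constants in
Section~\ref{sec:assu}, and the numbers $\varepsilon$. It does not depend on
$n_P,n_Q,p,\delta,\theta^*$ or the particular pair $(P,Q)$.

\section{The Methodology of Wang and Ning}\label{sec:method}

We observe independent i.i.d.\ samples $D_P$ from $P$ and $D_Q$ from $Q$, of sizes
$n_P$ and $n_Q$. The target sample is split into halves $D_{1,Q}$ and $D_{2,Q}$.
Let $\cH_\sigma$ be the RKHS on $\cX$ of the kernel
$k_\sigma(x,x')=\exp(-\sigma^2\|x-x'\|^2)$. On a sample of size $n$, the SVM rule
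is $\hat G=\{\hat f\ge0\}$, where
\begin{equation}\label{eq:svm}
\hat f=\operatorname*{argmin}_{f\in\cH_\sigma}\ \lambda\|f\|_{\cH_\sigma}^2
+\frac1n\sum_{i=1}^n(1-Y_if(X_i))_+ .
\end{equation}
The procedure has three stages.
\begin{enumerate}
\item Fit the SVM rules $\hat G_P$ on $D_P$ and $\hat G_Q$ on $D_{1,Q}$, with
parameters $(\lambda_P,\sigma_P)$ and $(\lambda_Q,\sigma_Q)$.
\item Let $\hat\theta$ minimize the empirical risk of $h(\hat G_P,\theta)$ on
$D_{1,Q}$ over a search set $\Theta_0\subseteq\Theta$, and put
$\tilde G_Q=h(\hat G_P,\hat\theta)$. \citet{wn} take $\Theta_0$ to be the whole
parameter space $\Theta$.
\item Let $\Gfin$ minimize the empirical risk on $D_{2,Q}$ among $\tilde G_Q$,
$\hat G_Q$ and $\hat G_P$.
\end{enumerate}

\section{Theoretical Properties}\label{sec:theory}

\subsection{Assumptions}\label{sec:assu}

The first four definitions are those of \citet{wn}.

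\begin{definition}[Margin Condition]\label{def:margin}
For some $\alpha\ge0$, we have $P_X(|2\eta-1|\le t)\le C_\alpha t^\alpha$ for all
$0<t\le t_0$.
\end{definition}

\begin{definition}[Geometric Noise Condition]\label{def:noise}
For some $\gamma>0$, we have
$\int_{\{\tau\le t\}}|2\eta-1|\,dP_X\le C_\gamma t^\gamma$ for all $0\le t\le t_0$.
\end{definition}

Both left sides are at most $1$. After enlarging the constants, we may therefore
use both conditions for all $t>0$.

\begin{definition}[Strong Density Condition]\label{def:density}
The marginals $P_X$ and $Q_X$ have the same compact support $\Omega$, on which
their Lebesgue densities lie between $\mu_->0$ and $\mu_+$.
\end{definition}

\begin{definition}[Decision Rule Drift]\label{def:drift}
We have $0\in\Theta\subseteq\R^p$ and $h(G,0)=G$. For some $\theta^*\in\Theta$,
the set $H^*=h(G_P^*,\theta^*)$ satisfies
\[
d_H(G_Q^*,H^*)\le\delta,\qquad
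d_H\bigl(\overline{(G_Q^*)^C},\overline{(H^*)^C}\bigr)\le\delta .
\]
Moreover, for all sets $G,G'$ and all $\theta,\theta'\in\Theta$,
\[
d_\Delta(h(G,\theta),h(G,\theta'))\le M_1\|\theta-\theta'\|,\qquad
d_\Delta(h(G,\theta),h(G',\theta))\le M_2\,d_\Delta(G,G').
\]
\end{definition}

Let $\Pi$ be the class of pairs $(P,Q)$ satisfying
Definitions~\ref{def:margin}--\ref{def:drift}, with exponents
$(\alpha_P,\gamma_P)$ for $P$ and $(\alpha_Q,\gamma_Q)$ for $Q$. The next
definition lists three ways to correct the calibration step. Any one suffices.

\begin{definition}[Admissible Calibration]\label{def:adm}
The calibration is admissible in each of the following cases.
\begin{enumerate}[label=(\alph*)]
\item $\Theta_0=\Theta$, and there is a constant $K\ge1$ such that, for every $G$,
the sets $h(G,\theta)$, $\theta\in\Theta$, cut out at most $m^{Kp}$ subsets of any
$m\ge2$ points of $\Omega$.
\item $\Theta$ lies in a ball of radius $D$, and $\Theta_0$ is a maximal
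$1/n_Q$-separated subset of $\Theta$.
\item $\Theta_0=\Theta$ lies in a ball of radius $D$, and the first Lipschitz
condition is locally uniform: for all $G$, $\theta$ and $r>0$,
\[
\Bigl|\,\Omega\cap\bigcup_{\theta'\in\Theta:\ \|\theta'-\theta\|\le r}
h(G,\theta')\,\Delta\,h(G,\theta)\Bigr|\le M_1r .
\]
\end{enumerate}
\end{definition}

\begin{remark}
Case (a) contains the setting of the original proof. That proof takes $\Theta$
bounded and treats the calibration class as being of VC type in the sense of
\citet{cck}, with $L_2$ covering numbers at most $(A/\epsilon)^{2p}$. This notion
requires the bound under every finitely supported probability measure, whereas
Definition~\ref{def:drift} gives it only under measures with bounded density. It
implies (a): sets that differ on $m$ given points are $m^{-1/2}$-separated under the
uniform measure on those points, so at most $(3A\sqrt m)^{2p}$ subsets are cut out.
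\end{remark}

\subsection{Main Theoretical Results}

For each of $P$ and $Q$, put $\gamma'=\gamma/d$,
$\kappa=(1+\alpha)/(2+\alpha)$ and
\begin{equation}\label{eq:beta}
\beta=\begin{cases}
\dfrac{\gamma'}{2\gamma'+1}&\text{if }\gamma'\le\dfrac{\alpha+2}{2\alpha},\\[3mm]
\dfrac{2\gamma'(\alpha+1)}{2\gamma'(\alpha+2)+3\alpha+4}&\text{otherwise.}
\end{cases}
\end{equation}
In the first case $1/\beta=2+1/\gamma'$, and in the second
$1/\beta=1/\kappa+\frac{3\alpha+4}{2\alpha+2}\cdot\frac1{\gamma'}$. Hence in both
\begin{equation}\label{eq:slack}
\frac1\beta\ \ge\ \frac1\kappa+\frac d\gamma .
\end{equation}

\begin{theorem}\label{thm:main}
Let $\beta_P,\beta_Q$ be given by \eqref{eq:beta}, or be any positive numbers
satisfying \eqref{eq:slack}. Set
\begin{equation}\label{eq:tuning}
\lambda_P=n_P^{-\beta_P(\gamma_P+d)/\gamma_P},\qquad
\sigma_P=n_P^{\beta_P/\gamma_P},
\end{equation}
and likewise for $Q$. Suppose that the calibration is admissible. For
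$\varepsilon_P,\varepsilon_Q>0$, let
\[
A_{n_P,n_Q}=\bigl(n_P^{-\beta_P+\varepsilon_P}\bigr)^{\frac{\alpha_P}{1+\alpha_P}}
+\delta^{\gamma_Q}
+\Bigl\{\Bigl(\frac{p\log n_Q}{n_Q}\Bigr)^{\kappa_Q}\wedge\|\theta^*\|\Bigr\},
\qquad B_{n_Q}=n_Q^{-\beta_Q+\varepsilon_Q}.
\]
Then, for all $(P,Q)\in\Pi$, all $n_P\ge1$ and all even $n_Q\ge2$,
\begin{equation}\label{eq:main}
\E\,R_Q(\Gfin)-R_Q^*\ \lesssim\ A_{n_P,n_Q}\wedge B_{n_Q}+n_Q^{-\kappa_Q}.
\end{equation}
In particular,
$R_Q(\Gfin)-R_Q^*=O_p(A_{n_P,n_Q}\wedge B_{n_Q}+n_Q^{-\kappa_Q})$ uniformly over
$\Pi$.
\end{theorem}

With the choice \eqref{eq:beta}, the last assertion is the bound of \citet{wn}.
Equality in \eqref{eq:slack} gives a strictly larger exponent whenever $\alpha>0$.
For a single SVM, that larger exponent is known \citep{sc,hs}.

\begin{remark}
The case $\alpha=\infty$, meaning $|2\eta-1|\ge t_0$ almost surely, is included,
with $\kappa=1$ and $\alpha/(1+\alpha)=1$. In both uses of \eqref{eq:margin} below,
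take $t=t_0$; the term $C_\alpha t^{1+\alpha}$ is then absent.
\end{remark}

Neither of the two corrections can be omitted.

\begin{proposition}\label{prop:false}
Let $\beta_P,\beta_Q$ be given by \eqref{eq:beta}. The uniform $O_p$ bound of
Theorem~\ref{thm:main} can fail in each of the following situations.
\begin{enumerate}[label=(\roman*)]
\item The calibration is admissible, but $\gamma$ is replaced by $\gamma'$ in
\eqref{eq:tuning}, as printed in \citet{wn}.
\item The tuning is \eqref{eq:tuning} and $\Theta_0=\Theta$ is bounded and
countable, but admissibility is not assumed.
\end{enumerate}
\end{proposition}

\section{Discussion}\label{sec:disc}

The proof uses the Lipschitz condition in $\theta$ from
Definition~\ref{def:drift} only at $G=G_P^*$. In case (b), therefore, no
regularity of the fitted set $\hat G_P$ is needed. This is useful for rigid
motions, whose Lipschitz constant depends on the perimeter of the set being moved.
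Conditions (a) and (c) are used only at $G=\hat G_P$, and we do not claim that they
hold automatically for rigid motions. We have not treated the extension to
individualized treatment rules in \citet{wn}.

\clearpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Section~\ref{sec:oracle} proves the oracle inequality.
Sections~\ref{sec:svm}--\ref{sec:transfer} apply it to the three stages in turn.

\subsection{The Oracle Inequality}\label{sec:oracle}

For a score $g$, let $\ell_g(x,y)=y(g^*(x)-g(x))/2$, so that $\E\ell_g=\cE(g)$ and
$|\ell_g|=|g-g^*|/2\le1$. Splitting according to whether $|2\eta-1|\ge t$, the
margin condition gives
\begin{equation}\label{eq:margin}
t\,\E|\ell_g|\le\cE(g)+C_\alpha t^{1+\alpha}\qquad(t>0).
\end{equation}
For finitely many bounded random variables $V_j$ and $s>0$, Jensen's inequality gives
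\begin{equation}\label{eq:max}
\E\max_jV_j\le\frac1s\log\sum_j\E e^{sV_j}.
\end{equation}
Fix $n$ and $L\ge1$. Say that a class $\cF$ of scores has \emph{size at most $L$}
if, after seeing i.i.d.\ features $X_1,\dots,X_{2n}$, one can choose
$\cF_0\subseteq\cF$ with at most $e^L$ members so that
\begin{equation}\label{eq:size}
\E\sup_{g\in\cF}\min_{g'\in\cF_0}\sum_{i=1}^{2n}|g(X_i)-g'(X_i)|\le L .
\end{equation}

\begin{lemma}\label{lem:oracle}
Assume the margin condition. Let $\cF$ have size at most $L$, let $g_0$ be a fixed
score and let $r\ge0$. If $\hat g\in\cF$ is computed from $n$ i.i.d.\ observations
and satisfies $R_n(\hat g)\le R_n(g_0)+r$, then
\[
\E\,\cE(\hat g)\le2\cE(g_0)+2r+(38+C_\alpha)(L/n)^\kappa .
\]
\end{lemma}

\begin{proof}
Since $\cE\le1$, we may assume $L\le n$. Put $t=(L/n)^{1/(2+\alpha)}\le1$. Let
$Z_1,\dots,Z_n$ be the sample, let $Z_1',\dots,Z_n'$ be an independent copy, and set
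\[
S_g=\sum_{i=1}^n\Bigl\{\ell_g(Z_i')-\ell_g(Z_i)-\frac t2|\ell_g(Z_i')|\Bigr\}.
\]
By hypothesis $\sum_i\ell_{\hat g}(Z_i)\le\sum_i\ell_{g_0}(Z_i)+nr$. As $\hat g$ is
independent of the $Z_i'$, inequality \eqref{eq:margin} yields
\begin{equation}\label{eq:lower}
\frac2n\,\E\sup_{g\in\cF}S_g\ \ge\ \frac2n\,\E S_{\hat g}
\ \ge\ \E\,\cE(\hat g)-2\cE(g_0)-2r-C_\alpha t^{1+\alpha}.
\end{equation}

To bound the left side, choose $\cF_0$ for the $2n$ features. Then swap $Z_i$ and
$Z_i'$ with probability $1/2$, independently for each $i$. This does not change the
law of $\sup_gS_g$. Condition on the data before swapping, fix $g$ and $i$, and
write $u=\ell_g(Z_i')$, $v=\ell_g(Z_i)$ and $w=|u|+|v|\le2$. The $i$th summand is
equally likely to be
\[
a=u-v-t|u|/2\qquad\text{or}\qquad b=v-u-t|v|/2 .
\]
Here $a+b=-tw/2$ and $|a|,|b|\le3w/2$, so $a^2+b^2\le9w$. Take $s=t/18$. Since
$e^z\le1+z+z^2$ for $|z|\le1$,
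\[
e^{sa}+e^{sb}\le2-stw/2+9s^2w=2 .
\]
The swaps are independent, so $e^{sS_g}$ has conditional mean at most $1$. By
\eqref{eq:max}, $\E\max_{\cF_0}S_g\le18L/t$. Whatever the swaps, $|S_g-S_{g'}|$ is
at most the sum in \eqref{eq:size}. Hence $\E\sup_{\cF}S_g\le L+18L/t\le19L/t$.
Insert this in \eqref{eq:lower} and note that
$L/(nt)=t^{1+\alpha}=(L/n)^\kappa$.
\end{proof}

\subsection{SVM Term Estimation}\label{sec:svm}

If a kernel equals $\langle\Phi(x),\Phi(x')\rangle$ for a map $\Phi$ into a Hilbert
space, then its RKHS consists of the functions $f=\langle u,\Phi(\cdot)\rangle$,
and the norm of $f$ is the least norm of such a $u$
\citep[Theorem~4.21]{sc}. Let $\phi(z)=(4/\pi)^{d/4}e^{-2\|z\|^2}$. Completing the
square gives $k_\sigma(x,x')=\int\phi(\sigma x-z)\phi(\sigma x'-z)\,dz$. Thus
$\cH_\sigma$ consists of the functions
\begin{equation}\label{eq:rkhs}
f(x)=(\phi*u)(\sigma x),\quad u\in L_2(\R^d),\qquad\text{with }
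\|f\|_{\cH_\sigma}=\min\|u\|_{L_2}.
\end{equation}

\begin{lemma}\label{lem:svm}
Assume the margin and geometric noise conditions, and let $\Omega$ be compact. If
$\sigma\ge1$ and $\lambda\ge1/(2n)$, then for every $\varepsilon>0$ the SVM rule
satisfies
\[
\E\,\cE(\hat G)\lesssim\lambda\sigma^d+\sigma^{-\gamma}
+n^\varepsilon(\sigma^d/n)^\kappa .
\]
\end{lemma}

\begin{proof}
\emph{A comparison score.} For $z$ within distance $1$ of $\Omega$, let $\psi(z)=1$
if $\dist(z,G^*)\le\dist(z,(G^*)^C)$ and $\psi(z)=-1$ otherwise. Put $\psi=0$
elsewhere. By the triangle inequality, $\psi(z)=g^*(x)$ whenever $x\in\Omega$ and
$\|z-x\|<1\wedge(\tau(x)/2)$. Let $W$ have the Gaussian density
$\phi/\|\phi\|_{L_1}$, and define the score
\[
f_0(x)=\E\,\psi(x+W/\sigma).
\]
It has the form \eqref{eq:rkhs} with $u=\psi(\cdot/\sigma)/\|\phi\|_{L_1}$, so
$\|f_0\|_{\cH_\sigma}^2\lesssim\sigma^d$. By Fubini's theorem, Markov's inequality
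and the geometric noise condition,
\[
\cE(f_0)\le\Pr(\|W\|\ge\sigma)+\E\int_{\{\tau\le2\|W\|/\sigma\}}|2\eta-1|\,dP_X
\le(1+2^\gamma C_\gamma)\,\E\|W\|^\gamma\,\sigma^{-\gamma}.
\]

\emph{The size of the class.} Write $\bar f$ for $f$ clipped to $[-1,1]$, and let
$\cF=\{\bar f:\|f\|_{\cH_\sigma}^2\le2n\}$. Each such $f$ is $F(\sigma\,\cdot)$ with
$F=\phi*u$ and $\|u\|_{L_2}^2\le2n$. By Cauchy--Schwarz,
$\|\partial^\nu F\|_\infty\le\|\partial^\nu\phi\|_{L_2}\sqrt{2n}$ for every
multi-index $\nu$. Fix an integer $q>2d/\varepsilon$ and cover $\sigma\Omega$ by
$J\lesssim\sigma^dn^{2d/q}$ cubes of side $n^{-2/q}$. Group the functions $F$
according to the integers $\lfloor n\,\partial^\nu F(c)\rfloor$, where $|\nu|<q$
and $c$ runs over the centers of the cubes. There are at most $q^dJ$ such integers,
each taking $\lesssim n^{3/2}$ values. So the logarithm of the number of groups is
$\lesssim J\log(2n)\lesssim\sigma^dn^\varepsilon$. By Taylor's theorem, two
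functions in one group differ on $\sigma\Omega$ by
\[
\lesssim\frac1n+\sqrt n\,\bigl(n^{-2/q}\bigr)^q\lesssim\frac1n .
\]
Clipping does not increase differences. Taking one member from each group shows
that $\cF$ has size $\lesssim\sigma^dn^\varepsilon$.

\emph{Conclusion.} Comparing $\hat f$ with $0$ in \eqref{eq:svm} gives
$\lambda\|\hat f\|_{\cH_\sigma}^2\le1$, so the clipped version $\hat g$ of $\hat f$
lies in $\cF$. We have $1-y\bar f\le(1-yf)_+$ for $y=\pm1$, with equality when
$|f|\le1$. Comparing $\hat f$ with $f_0$ therefore gives
$R_n(\hat g)\le R_n(f_0)+\lambda\|f_0\|_{\cH_\sigma}^2/2$, and
Lemma~\ref{lem:oracle} yields the stated bound for $\E\,\cE(\hat g)$. Finally,
$|\hat g-g^*|\ge1$ on $\hat G\Delta G^*$, so $\cE(\hat G)\le2\cE(\hat g)$.
\end{proof}

Let $N$ be $n_P$ or $n_Q$, so that the corresponding SVM is fitted on $n=N$ or
$n=N/2$ points. The tuning \eqref{eq:tuning} gives
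$\lambda\sigma^d=\sigma^{-\gamma}=N^{-\beta}$. Inequality \eqref{eq:slack} says
that $(\sigma^d/N)^\kappa\le N^{-\beta}$, and it implies $\lambda\ge1/N$ because
$\kappa\le1$. By Lemma~\ref{lem:svm},
\begin{equation}\label{eq:svmrates}
\E\,\cE_P(\hat G_P)\lesssim b:=n_P^{-\beta_P+\varepsilon_P},\qquad
\E\,\cE_Q(\hat G_Q)\lesssim B_{n_Q}.
\end{equation}

\subsection{ERM Term Estimation}\label{sec:erm}

\begin{lemma}\label{lem:erm}
If the calibration is admissible, then for every fixed $\theta\in\Theta_0$,
\[
\E\,\cE_Q(\tilde G_Q)\lesssim\E\,\cE_Q(h(\hat G_P,\theta))
+\Bigl(\frac{p\log n_Q}{n_Q}\Bigr)^{\kappa_Q}.
\]
\end{lemma}

\begin{proof}
Condition on $D_P$. By Lemma~\ref{lem:oracle} with $2n=n_Q$ and $r=0$, it suffices
to show that $\cF=\{h(\hat G_P,\theta'):\theta'\in\Theta_0\}$ has size
$\lesssim p\log n_Q$.

In case (a), let $\cF_0$ contain one set for each subset cut out of the $n_Q$
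points. In case (b), let $\cF_0=\cF$; comparing volumes shows that a
$1/n_Q$-separated subset of $\Theta$ has at most $(1+2Dn_Q)^p$ points. In both
cases the left side of \eqref{eq:size} is zero.

In case (c), take $\cF_0$ from case (b), with net points $\theta_j$. Let $V_j$
count those of the $n_Q$ points that fall in the union in (c), for $G=\hat G_P$,
$\theta=\theta_j$ and $r=1/n_Q$. It is binomial with mean at most $\mu_+M_1$, so
$\E e^{V_j}\le e^{2\mu_+M_1}$. By \eqref{eq:max}, the left side of \eqref{eq:size}
is at most $2\,\E\max_jV_j\lesssim p\log n_Q$.
\end{proof}

\subsection{Transfer Estimation}\label{sec:transfer}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By the two Hausdorff bounds, each point of $H^*\setminus G_Q^*$ is within $\delta$
of $G_Q^*$, and each point of $G_Q^*\setminus H^*$ is within $\delta$ of
$(G_Q^*)^C$. Thus $H^*\Delta G_Q^*\subseteq\{\tau_Q\le\delta\}$, and
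$\cE_Q(H^*)\lesssim\delta^{\gamma_Q}$. Next, \eqref{eq:svmrates} and
\eqref{eq:margin} with $t=b^{1/(1+\alpha_P)}$ give
\[
\mu_-\,\E\,d_\Delta(\hat G_P,G_P^*)\le\E\,P_X(\hat G_P\Delta G_P^*)
\lesssim b/t+t^{\alpha_P}=2b^{\alpha_P/(1+\alpha_P)}.
\]
For any set $G$ we have $\cE_Q(G)\le\cE_Q(H^*)+\mu_+d_\Delta(G,H^*)$. Passing
through $h(G_P^*,\theta)$ gives
$d_\Delta(h(\hat G_P,\theta),H^*)\le M_2d_\Delta(\hat G_P,G_P^*)+M_1\|\theta-\theta^*\|$.
Hence, for every fixed $\theta\in\Theta$,
\begin{equation}\label{eq:transfer}
\E\,\cE_Q(h(\hat G_P,\theta))\lesssim
b^{\alpha_P/(1+\alpha_P)}+\delta^{\gamma_Q}+\|\theta-\theta^*\| .
\end{equation}
Taking $\theta=0$ bounds $\E\,\cE_Q(\hat G_P)$. Taking $\theta\in\Theta_0$ within
$1/n_Q$ of $\theta^*$ and applying Lemma~\ref{lem:erm} bounds
$\E\,\cE_Q(\tilde G_Q)$. Since $1/n_Q\lesssim(p\log n_Q/n_Q)^{\kappa_Q}$, the two
bounds give
\begin{equation}\label{eq:A}
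\E\,\cE_Q(\tilde G_Q)\wedge\E\,\cE_Q(\hat G_P)\lesssim A_{n_P,n_Q}.
\end{equation}

Finally, condition on $D_P$ and $D_{1,Q}$. The three candidates then form a fixed
class of size at most $\log3$. Apply Lemma~\ref{lem:oracle} on $D_{2,Q}$ with each
candidate in turn as $g_0$, and take expectations:
\[
\E\,\cE_Q(\Gfin)\lesssim
\min\bigl\{\E\,\cE_Q(\tilde G_Q),\,\E\,\cE_Q(\hat G_P),\,\E\,\cE_Q(\hat G_Q)\bigr\}
+n_Q^{-\kappa_Q}.
\]
With \eqref{eq:svmrates} and \eqref{eq:A}, this proves \eqref{eq:main}. The uniform
$O_p$ bound follows from Markov's inequality.
\end{proof}

\section{Auxiliary Results}\label{sec:aux}

This section proves Proposition~\ref{prop:false} and is not used in the proof of
Theorem~\ref{thm:main}. In both examples the features are uniform on
$\cX=\Omega=[0,1]^d$, and $\eta$ takes the values $1/4$ and $3/4$. Thus
$\cE(G)=|G\Delta G^*|/2$, and the margin condition holds with $\alpha=1$. Both
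examples have $\delta=0$ and $\gamma'=1/4$, so $\beta=1/6$ and $\kappa=2/3$.

\subsection{The Printed Tuning}

A Gaussian SVM with a very narrow kernel is known to behave like the nearest
neighbor rule; see, for example, \citet{psw}. The printed tuning can be this narrow.

\begin{proof}[Proof of Proposition~\ref{prop:false}(i)]
Let $d=4$, $P=Q$, $G^*=\{x_1\ge1/2\}$, $\gamma=1$, $\Theta=\{0\}$ and $n_P=n_Q$.
The asserted bound tends to zero if $\varepsilon_Q<1/6$. With the printed tuning,
each SVM has $\sigma\ge n^{2/3}$ and $\lambda\le n^{-2}$, where $n$ is its own
sample size.

With probability $1-O(n^2n^{-12/5})$, all training points are at least $n^{-3/5}$
apart. The off-diagonal entries of $\Gamma=(k_\sigma(X_i,X_j))$ are then at most
$\exp(-n^{2/15})$, so for large $n$ their row sums are at most $1/4$. Hence
$c=\Gamma^{-1}Y$ satisfies $Y_ic_i\in[2/3,4/3]$, whatever the labels. The function
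$f=\sum_ic_ik_\sigma(X_i,\cdot)$ has $Y_if(X_i)=1$ for all $i$, and
\[
2\lambda f=\frac1n\sum_ia_iY_ik_\sigma(X_i,\cdot)\qquad\text{with }
a_i=2\lambda nY_ic_i\in[0,1].
\]
So $0$ is a subgradient of the objective \eqref{eq:svm} at $f$, and $\hat f=f$.

Given an independent test point $X$, the variables $\|X-X_i\|^2$ are i.i.d.\ with
density at most $4\pi^2$. Let $w=\sigma^{-2}\log(2n)$. Each of these variables
exceeds the minimum of the others by an amount in $[0,w]$ with probability at most
$4\pi^2w$. So the two smallest differ by more than $w$ with probability
$1-O(nw)=1-o(1)$. In that event the nearest neighbor's term in $\hat f(X)$ outweighs
all the others together, and the SVM predicts that neighbor's label.

Given all the features, this label differs from $g^*(X)$ with probability at least
$1/4$. Thus $\E\,\cE(\hat G)\ge1/8-o(1)$. Since $\cE\le1/2$, it follows that
$\Pr(\cE(\hat G)\ge1/16)\ge1/8-o(1)$. The two SVM rules are independent and $\Gfin$
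is one of them, so $\Pr(\cE(\Gfin)\ge1/16)\ge1/64-o(1)$.
\end{proof}

\subsection{Unrestricted Calibration}

We construct a transformation that satisfies Definition~\ref{def:drift} and yet can
fit any labels.

\begin{proof}[Proof of Proposition~\ref{prop:false}(ii)]
Let $d=1$, so that the printed tuning agrees with \eqref{eq:tuning}, and let $p=2$.

\emph{The transformation.} Put $r_1=1/16$ and $r_{j+1}=r_j^4$. Let $\mathcal I_j$
consist of the empty set and the $1/r_j$ intervals $[(i-1)r_j,ir_j)$ in $[0,1]$.
Choose an injection $v_j$ from $\mathcal I_j$ into the grid
$r_j\mathbb Z^2\cap[0,\sqrt{r_j}]^2$, with $v_j(\emptyset)=0$. To each sequence
$I_j\in\mathcal I_j$ with finitely many nonempty terms, associate
\[
\theta=\sum_jv_j(I_j)\in[0,1/2]^2,\qquad F_\theta=\bigcup_jI_j,\qquad
|F_\theta|\le1/8 .
\]
If two sequences first differ at $j$, then
$\|\theta-\theta'\|\ge r_j-\sum_{l>j}\sqrt{r_l}\ge r_j/2$ and
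$|F_\theta\Delta F_{\theta'}|\le4r_j$. Let $\Theta$ consist of these points and
$\theta^*=(1,1)$, with $F_{\theta^*}=[0,1]$. Then $h(G,\theta)=G\Delta F_\theta$
satisfies the Lipschitz conditions with $M_1=8$ and $M_2=1$. Also $h(G,0)=G$ and
$h(G,\theta^*)=G^C$.

\emph{The distributions.} Let $n=n_Q/2\ge2$ and $m=\lfloor n^{3/4}\rfloor$. Give
each cell $[(i-1)/n,i/n)$, $i\le m$, an arbitrary Bayes label under $Q$, and give
the rest of $[0,1]$ the label $1$. Put $\eta_P=1-\eta_Q$, so that
$G_Q^*=h(G_P^*,\theta^*)$. For $t\le1$,
\[
|\{\tau\le t\}|\le2mt\wedge(m/n+t)\le2t^{1/4},
\]
as one sees by separating $t\le1/n$ from $t>1/n$. So all these pairs lie in one
class $\Pi$ with $\gamma=1/4$. For $n_P=n^{16}$ and $\varepsilon_P=1/12$, the
asserted bound is $O((\log n/n)^{2/3})$.

\emph{The rules $\hat G_P$ and $\tilde G_Q$.} Almost surely some $\theta$ has zero
empirical risk on $D_{1,Q}$: enclose each point misclassified by $\hat G_P$ in an
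interval from its own level $j$, short enough to miss the other points. The
parameter $\theta^*$ has zero empirical risk with probability at most $(3/4)^n$.
Outside this event, every minimizer has $|F_{\hat\theta}|\le1/8$. By
\eqref{eq:svmrates}, $|\hat G_P\Delta G_P^*|\le1/8$ with probability $1-o(1)$,
uniformly in the cell labels. Since $G_P^*=(G_Q^*)^C$, both $\hat G_P$ and
$\tilde G_Q$ have $\cE_Q\ge3/8$ with probability $1-o(1)$.

\emph{The rule $\hat G_Q$.} Draw the cell labels independently and uniformly. Let
$U$ be the union of the cells that contain no point of $D_{1,Q}$. Then $|U|\le m/n$
and $\E|U|=(1-1/n)^nm/n\ge m/(4n)$, so $|U|\ge m/(8n)$ with probability at least
$1/8$. Given $D_{1,Q}$, the labels on $U$ are still uniform. By symmetry under
reversing them, $\hat G_Q$ disagrees with $G_Q^*$ on at least half of $U$ with
conditional probability at least $1/2$. Hence, for some fixed choice of labels,
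$\cE_Q(\hat G_Q)\ge m/(32n)$ with probability at least $1/16$.

For that pair, $\cE_Q(\Gfin)\ge m/(32n)$ with probability at least $1/16-o(1)$.
Since $m/n\sim n^{-1/4}$, the uniform bound $O_p((\log n/n)^{2/3})$ fails.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Chen and Feng(2026)]{cf}
Chen, A. and Feng, Y. (2026). Reweighting for transfer classification: exact risk
conversion and minimax adaptation. arXiv:2611.08876.

\bibitem[Chernozhukov et~al.(2014)]{cck}
Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of
suprema of empirical processes. \emph{Ann. Statist.} 42, 1564--1597.

\bibitem[Hamm and Steinwart(2021)]{hs}
Hamm, T. and Steinwart, I. (2021). Adaptive learning rates for support vector
machines working on data with low intrinsic dimension. \emph{Ann. Statist.} 49.
arXiv:2003.06202.

\bibitem[Kolmogorov and Tikhomirov(1959)]{kt}
Kolmogorov, A.~N. and Tikhomirov, V.~M. (1959). $\varepsilon$-entropy and
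$\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk} 14(2),
3--86.

\bibitem[Lecu\'e and Mitchell(2012)]{lm}
Lecu\'e, G. and Mitchell, C. (2012). Oracle inequalities for cross-validation type
procedures. \emph{Electron. J. Stat.} 6, 1803--1837.

\bibitem[Liang et~al.(2015)]{lrs}
Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss:
localization through offset Rademacher complexity. \emph{Conference on Learning
Theory}. arXiv:1502.06134.

\bibitem[Paccolat et~al.(2020)]{psw}
Paccolat, J., Spigler, S. and Wyart, M. (2020). How isotropic kernels perform on
simple invariants. arXiv:2006.09754.

\bibitem[Reeve et~al.(2021)]{rcs}
Reeve, H.~W.~J., Cannings, T.~I. and Samworth, R.~J. (2021). Adaptive transfer
learning. \emph{Ann. Statist.} 49, 3618--3649.

\bibitem[Steinwart and Christmann(2008)]{sc}
Steinwart, I. and Christmann, A. (2008). \emph{Support Vector Machines}. Springer.

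\bibitem[Steinwart and Scovel(2007)]{ss}
Steinwart, I. and Scovel, C. (2007). Fast rates for support vector machines using
Gaussian kernels. \emph{Ann. Statist.} 35, 575--607.

\bibitem[Tsybakov(2004)]{tsy}
Tsybakov, A.~B. (2004). Optimal aggregation of classifiers in statistical learning.
\emph{Ann. Statist.} 32, 135--166.

\bibitem[van Erven et~al.(2015)]{vanerven}
van Erven, T., Gr\"unwald, P.~D., Mehta, N.~A., Reid, M.~D. and Williamson, R.~C.
(2015). Fast rates in statistical and online learning. \emph{J. Mach. Learn. Res.}
16, 1793--1861.

\bibitem[Wang and Ning(2025)]{wn}
Wang, X. and Ning, Y. (2025). Transfer learning for classification under decision
rule drift with application to optimal individualized treatment rule estimation.
arXiv:2508.20942.

\bibitem[Wegkamp(2003)]{wegkamp}
Wegkamp, M. (2003). Model selection in nonparametric regression. \emph{Ann.
Statist.} 31, 252--273.

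\bibitem[Xiang and Zhou(2009)]{xz}
Xiang, D.-H. and Zhou, D.-X. (2009). Classification with Gaussians and convex loss.
\emph{J. Mach. Learn. Res.} 10, 1447--1468.

\bibitem[Zhivotovskiy(2017)]{zhiv}
Zhivotovskiy, N. (2017). Optimal learning via local entropies and sample
compression. \emph{Conference on Learning Theory}. arXiv:1706.01124.

\bibitem[Zhivotovskiy and Hanneke(2016)]{zh}
Zhivotovskiy, N. and Hanneke, S. (2016). Localization of VC classes: beyond local
Rademacher complexities. arXiv:1606.00922.

\end{thebibliography}
\end{document}
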